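# The price of ignoring the context when comparing two Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Underhill and Smith (2016) argued that models should be compared through a score tailored to the decision maker. We show that in large networks such tailoring can be necessary even when one of the candidates is true, and we measure what is lost without it. We consider two discrete Bayesian networks on $d$ variables, one of them correct. They have a common ordering, bounded numbers of parents and states, and cell probabilities which are zero or bounded away from zero. A client needs the distribution of a statistic with at most $d$ values, the *context*. Write the worst case expected total variation error from $n$ observations as $\min\{1,\sqrt{p/n}\}$. A score tailored to the context achieves $p=O(\log d)$. The best rule which selects a network without knowing the context has $p$ of order $d^{1/2}$. The best context-free forecast of any kind has $p$ of order $d^{1/3}$, up to a factor $(\log d)^{1/3}$. This last lower bound uses networks with some deterministic nodes, and it covers Bayesian prediction under every prior chosen without reference to the client. Bayes factors with uniform priors, AIC and BIC have $p$ at least of order $d$. Both context-free upper bounds are attained by a cross-fitted score criterion which carries no complexity penalty.

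**Keywords:** Scoring rules, Bayesian networks, Utility based model selection, Information criteria, Minimax risk

## 1 Introduction

An analyst who builds a large probability model usually does so for a client who needs only a small part of it. The client may want to know, given a few market indicators, whether a signed total of many imbalances will be positive. In the standard Bayesian division of labour, the analyst compares or averages her models in the light of the data and reports a predictive distribution. The client then applies his own utility to it.

Underhill and Smith (2016) questioned this arrangement. They observed that in a big network the Bayes factor can be dominated by relationships of no concern to the client, and they proposed an information criterion built on a score chosen for the client's purpose. Their argument was directed mainly at the *M-open* setting, in which no candidate is true.

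It leaves open whether the context is really needed. A better prior, or a better general purpose criterion, might serve every client about as well as a tailored one. For a correct model of fixed dimension, asymptotic efficiency supports that hope (see Elmachtoub et al. (2023)).

This paper shows that the hope fails in large networks. We compare two discrete networks on $d$ variables, one of which is true. They share an ordering, have bounded numbers of parents and states, and have no cells of very small positive probability. The client needs the distribution of a statistic with at most $d$ values. Writing the worst case error as $\min\{1,\sqrt{p/n}\}$, we may read $p$ as the number of parameters for which the client is charged. Our results are as follows.

| Procedure | Order of $p$ |
|---|---|
| Selection by a score tailored to the context | at most $\log d$ |
| Best context-free forecast of any kind | between $d^{1/3}$ and $(d\log d)^{1/3}$ |
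| Best context-free selection of one network | $d^{1/2}$ |
| Bayes factor with uniform priors, AIC, BIC | at least $d$ |

The second line is the main result. It means that an analyst who must report one distribution before meeting her client can need exponentially more data than one who chooses between two fitted models afterwards.

Section 2 formulates the problem and reviews earlier work. Section 3 introduces the criteria and states the theorems. Section 4 describes the networks behind the lower bounds, and Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Utility based and context-free model selection

Fix integers $r\ge3$ and $\kappa\ge2$, and a number $0<\gamma\le1/12$. The letters $c$ and $C$ denote positive constants depending only on $r,\kappa,\gamma$. Throughout, $d\ge128$ and $n\ge4$.

A *comparison* consists of variables $X=(X_1,\dots,X_d)$, each with at most $r$ states, and two directed graphs $G_1,G_2$. In each graph, $X_j$ has at most $\kappa$ parents, all among $X_1,\dots,X_{j-1}$. A *cell* of a graph is an event which specifies the values of one variable and its parents. We call a distribution $P$ *eligible* if

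- (A1) $P$ factorises over $G_1$ or over $G_2$;
- (A2) every cell of either graph has probability zero or at least $\gamma$.

The first condition places us in the *M-closed* setting of Bernardo and Smith (1994). The second ensures that the tables of both models can be estimated. The data are $n$ independent complete observations from an eligible $P$.

A *context* is a function $T=T(X)$ with at most $d$ values. The error of a distribution $Q$ in this context is

$$\|Q-P\|_T=\frac12\sum_t|Q(T=t)-P(T=t)|.$$

Suppose the client's utility lies in $[0,1]$ and depends only on his act and on $T$. Then the Bayes act under $Q$ loses at most $2\|Q-P\|_T$ in expected utility. By Pinsker's inequality, his excess logarithmic loss for $T$ is at least $2\|Q-P\|_T^2$.

A *forecast* $\hat Q$ is a possibly randomised rule which turns the data into a distribution for $X$. It is a *selection* if its output always factorises over $G_1$ or over $G_2$. Suppose the analyst knows that the context belongs to a list $\mathcal T$, and designs her forecast accordingly. Her risk is

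$$\mathcal R(\hat Q,\mathcal T)=\sup_{P\text{ eligible}}\ \max_{T\in\mathcal T}\ E_P\|\hat Q-P\|_T. \tag{1}$$

A list of length one gives the context-dependent problem. The list $\mathcal T_{\rm all}$ of all contexts gives the *context-free* problem. The maximum in (1) lies outside the expectation, so the client does not choose his question after seeing the data.

Several strands of earlier work bear on this formulation. Tailored criteria include those of Claeskens and Hjort (2003), Underhill and Smith (2016) and Iba and Yano (2022). They estimate the performance of a given model, and do not establish that tailoring is indispensable. Greiner et al. (1997) advocated learning networks for the queries that will be put to them. For a fixed graph, Dasgupta (1997) bounded the cost of learning the joint distribution, and Van Allen et al. (2008) found the asymptotic variance of a query.

Closer to our question, Boix-Adserà et al. (2021) proved that the maximum likelihood tree can give poor small marginals under misspecification. In their problem another general purpose algorithm repairs the defect. Omnipredictors (Gopalan et al. (2022)) likewise serve many losses with one forecast, relative to a fixed benchmark class.

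On the negative side, Robins and Ritov (1997) showed that procedures which ignore known sampling weights can fail in high dimensions. Bickel and Ritov (2003) studied when one nonparametric estimator can be plugged into many functionals, and found that this is not always possible. The risk (1) is in the spirit of their plug-in property. In our problem each candidate by itself admits a fit which suits any given client, and the obstruction arises only from having two candidates.

Finally, the order $d^{1/2}$ is familiar from the testing of product distributions and networks (Canonne et al. (2017), Daskalakis and Pan (2017)). We know of no earlier determination of the context-free rates in (1).

## 3 Score based criteria and their risks

We begin with a tailored criterion, which is the Scheffé rule of Devroye and Lugosi (2001) restricted to the contexts of interest. Fit both networks by relative frequencies on half of the data, obtaining $Q_1$ and $Q_2$. Here and below, a parent configuration with no observations is given the uniform distribution. Among the events determined by a single context in $\mathcal T$, find one which maximises $|Q_1(A)-Q_2(A)|$. Select the fit with the better quadratic score for this event on the other half of the data.

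**Theorem 1** *For every comparison and every list $\mathcal T$ of $M$ contexts, this selection satisfies*

$$\mathcal R(\hat Q,\mathcal T)\le C\sqrt{\frac{\log d\,\log(2M)}{n}}.$$

Without the context, a natural precaution is to merge the graphs, giving each variable the union of its two parent sets. The merged graph is always correct, but some of its parent configurations may be too rare to estimate. We therefore use it where the data are plentiful, and rely on one of the candidates elsewhere.

Write $z_j(x)$ for the values of the merged parents of $X_j$ in a configuration $x$, and call any such value $z$ a *row* of node $j$. Fix a threshold $0<\tau\le1$. Split the data into four parts $y_0,y_A,y_B,y_S$, each of size $n'=\lfloor n/4\rfloor$.

- Call a row *sparse* if its relative frequency in $y_0$ is at most $\tau$.
- If $z$ is not sparse, put $\phi_{j1}(z)=\phi_{j2}(z)=z$.
- If $z$ is sparse, let its *substitute* $\phi_{jk}(z)$ be the most frequent row in $y_0$ among those agreeing with $z$ on the $G_k$-parents. If no such row occurs, use the most frequent row of the node. Break ties in a fixed order.
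- Let $\hat\theta^A_{jk}(z)$ and $\hat\theta^B_{jk}(z)$ be the vectors of relative frequencies of $X_j$ in row $\phi_{jk}(z)$, computed from $y_A$ and $y_B$ respectively.

With $e_{x_j}$ the indicator vector of the state $x_j$, we define the **cross-fitted score criterion**

$$CSC_k=-\frac1{n'}\sum_{x\in y_S}\sum_{j=1}^d\Big\langle e_{x_j}-\hat\theta^A_{jk}(z_j(x)),\ e_{x_j}-\hat\theta^B_{jk}(z_j(x))\Big\rangle. \tag{2}$$

Let $\hat k$ maximise (2), and let $\hat Q_\tau$ be the network with tables $\hat\theta^A_{j\hat k}$. When $\tau=1$ every row is sparse, so $\hat Q_1$ factorises over $G_{\hat k}$ and is a selection.

**Theorem 2** *(a) There is a comparison for which every forecast satisfies*

$$\mathcal R(\hat Q,\mathcal T_{\rm all})\ge c\min\Big\{1,\sqrt{d^{1/3}/n}\Big\}.$$

*(b) For every comparison, the choice $\tau=\{(\log d)^2/d\}^{1/3}$ gives*

$$\mathcal R(\hat Q_\tau,\mathcal T_{\rm all})\le C\sqrt{(d\log d)^{1/3}/n}.$$

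**Theorem 3** *(a) There is a comparison with the following property. For each $n$ and each $M\ge8$, there is a list $\mathcal T$ of at most $M$ contexts for which every selection satisfies*

$$\mathcal R(\hat Q,\mathcal T)\ge c\min\Big\{1,\sqrt{\min(\log M,\,d^{1/2})/n}\Big\}.$$

*In particular, every selection has $\mathcal R(\hat Q,\mathcal T_{\rm all})\ge c\min\{1,\sqrt{d^{1/2}/n}\}$.*

*(b) For every comparison, $\mathcal R(\hat Q_1,\mathcal T_{\rm all})\le C\sqrt{d^{1/2}/n}$.*

**Theorem 4** *There are an absolute constant $n_0$, a comparison and a single context $T$ with the following property. Suppose that $n\ge n_0$ and that the graph is chosen by AIC, by BIC, or by the Bayes factor under independent uniform priors on the rows of the tables. However the chosen graph is then fitted,*

$$\mathcal R(\hat Q,\{T\})\ge c\min\Big\{1,\sqrt{d/n}\Big\}.$$

Note that:

1. Theorem 2(a) covers model averaging, nonparametric priors and the empirical distribution. The only requirement is that the forecast does not depend on $T$. The proof gives the same lower bound for the expected utility lost by a client making a binary decision. All the lower bounds persist if the class of possible truths is enlarged, as in the M-open setting.

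2. If the two fits in (2) were the same, we would have an ordinary hold-out quadratic score, which charges each model for the sampling variance of all its tables. Independent fits remove that charge. This is appropriate because little of that variance reaches any one context (Lemma 5), whereas the errors from omitted edges can all reach the same one.

3. The lower bounds for $\mathcal T_{\rm all}$ need a rich family of clients. By Theorem 1, one selection serves all marginals on at most $\log_r d$ variables with $p=O((\log d)^3)$. Our examples use signed totals.

4. The example for Theorem 2(a) has deterministic nodes, and some such feature is necessary. If every conditional probability in the true network is at least $\gamma$, each merged row has probability at least $\gamma^{2\kappa}$. Lemma 5 then gives $p=O(\log d)$ for the merged graph. The examples for Theorems 3 and 4 have strictly positive tables.

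## 4 Stylised examples

Each example has many *leaves* with values $\pm1$, each depending weakly on one parent. The strength of dependence is $\delta\le1/(2\sqrt b)$, where $b$ is the odd number of leaves entering the client's total. Values of $\delta$ are chosen in the appendix. Isolated fair coins are added to bring the number of variables up to $d$.

### 4.1 Two rival drivers

Let $V_1,V_2$ be independent fair signs, and let $b$ be the largest odd number not exceeding $d-2$. In $G_k$, the variable $V_k$ is the sole parent of the leaves $W_1,\dots,W_b$. For $\sigma\in\{\pm1\}^b$, define $P_{k,\sigma}$ and the context $T_\sigma$ by

$$E[W_l\mid V_k]=\delta\sigma_lV_k,\qquad T_\sigma=(V_1,V_2,Y),\qquad Y=\operatorname{sign}\sum_l\sigma_lW_l .$$

Every cell has probability at least $1/8$. The client's total collects the weak effects into one visible effect. An analyst who does not know $\sigma$ must instead detect the effects through their squares. This example gives Theorem 3(a).

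### 4.2 Nearly collinear drivers

Merging the graphs resolves the previous example. To defeat every forecast, we make the rival parents agree most of the time.

Let $R$ be the largest power of 4 with $2R^3\le d$, and put $b=R^2-1$. Let $V$ be a vector of $\log_2R$ independent fair signs. For each set $S$ of at least two coordinates, include the product $\chi_S(V)=\prod_{i\in S}V_i$ as a node. It is computed from $\chi_{S\setminus\{i\}}(V)$ and $V_i$, where $i=\max S$.

Let $U$ be independent of $V$ and uniform on the integers modulo 3, represented as $\{-1,0,1\}$. For each of the $R$ values $v$ of $V$, include a chain of $R-1$ nodes. The chain starts from $U$ and adds, modulo 3, the terms $\chi_S(v)\chi_S(V)$ for nonempty $S$, one at a time. Its first step also adds 1, the term for the empty set. Since $\sum_S\chi_S(v)\chi_S(V)=R\,\mathbb 1\{V=v\}$ and $R\equiv1$ modulo 3, the chain ends at

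$$U_v=U+\mathbb 1\{V=v\}\pmod 3.$$

These nodes are common to both graphs. Each chain node is uniform and independent of $V$, so all their cells have probability zero or at least $1/6$.

Finally, each $v$ has a block of leaves $W_{v1},\dots,W_{vb}$. Their parent is $U$ in $G_1$ and $U_v$ in $G_2$. For an array of signs $\sigma=(\sigma_{vl})$, let $P_{k,\sigma}$ give $W_{vl}$ a conditional mean equal to $\delta\sigma_{vl}$ times its $G_k$-parent. The leaf cells of either graph have probability at least $(1-\delta)/6\ge1/12$, so $P_{k,\sigma}$ is eligible. There are at most $2R^3$ nodes. The context is

$$T_\sigma=(V,U,Y),\qquad Y=\operatorname{sign}\sum_l\sigma_{Vl}W_{Vl},$$

which has $6R\le d$ values.

An analyst who knows the context can pool the evidence on $k$ from all the blocks. A context-free forecast for block $v$ benefits from the client's signs in that block alone, where the rival parents disagree in only about $n/R$ observations. We shall show that its error is at least of order $\min\{1,\sqrt{R/n}\}$. The empirical distribution already attains this order for these contexts. Here, therefore, no context-free forecast gains more than a constant factor over ignoring both networks.

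In both of these examples, a procedure which commutes with relabelling the states of the leaves has the same risk for every $\sigma$. For such a procedure, $Y$ may be taken to be a plain majority.

### 4.3 Bayes factors and standard information criteria

Take $b$ as in Section 4.1 and a single fair sign $V$. Let $G_1$ make $V$ the parent of every leaf, and let $G_2$ have no edges. The truth has $E[W_l\mid V]=\delta V$, and the context is $T=(V,\operatorname{sign}\sum_lW_l)$.

When $n\delta^2$ is small, a typical edge does not earn its penalty. The standard criteria then tend to discard all the edges, although together they have a substantial effect on $T$. This example gives Theorem 4.

## 5 Discussion

The results give a precise form to the case made by Underhill and Smith (2016), and show that it does not depend on misspecification. Part of the weakness of the Bayes factor can be repaired without consulting the client. Criterion (2) reduces $p$ from order $d$ to $d^{1/2}$, and partial merging of the graphs reduces it to about $d^{1/3}$. The remaining gap can be closed only with information about the context. This supports releasing both fitted models, together with validation data, so that each client can score them.

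These are worst case statements, in which the client's question is aligned with the structure of the truth. A Bayesian may reasonably regard the question as evidence, and let it influence her prior. Theorem 2(a) shows that she must do so if she is to match the guarantee of Theorem 1.

Several questions remain. We have not closed the factor $(\log d)^{1/3}$ in Theorem 2. The upper bounds assume two candidates with a common ordering, one of them true. Theorem 1 uses held-out data, and we do not know whether a bias corrected in-sample score attains the same rate.

## Appendix: Proofs of the theorems

The upper bounds use the tensorisation argument for hypercontractive inequalities (Bonami (1970)), applied along the ordering of the variables. A first order counterpart of Lemma 5 is the bound of Barnes et al. (2020) on the Fisher information in a quantised observation. The lower bounds use the classical method of mixing over random signs (Ingster and Suslina (2003)).

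### A.1 Notation and two lemmas

For a graph over which $P$ factorises, let $\pi_{jz}$ be the probability of row $z$ of node $j$. When $\pi_{jz}>0$, let $\theta_j(z)$ be the conditional distribution of $X_j$ in that row. A node has at most $\rho=r^{2\kappa}$ rows.

We write $\mu g$ for the expectation of $g$ under $\mu$, and $\|\cdot\|$ for the Euclidean norm. Let $\mathcal F_j$ be generated by the first $j$ coordinates of all the observations under discussion. Exceptional events will be absorbed using

$$\min\{1,\,Cde^{-cm}\}\le C'\sqrt{(\log d)/m},\qquad m>0. \tag{3}$$

**Lemma 5** *Let $P$ factorise over a graph with at most $2\kappa$ parents per node. For each $j$, let $\phi_j$ be a non-random map from histories $x_{<j}$ to rows of node $j$ with positive probability. Suppose that every cell in these rows has probability zero or at least $m/n$. Let $P^\phi$ have conditional distributions $\theta_j(\phi_j(x_{<j}))$, and define $Q^\phi$ in the same way from the relative frequencies in $n$ observations. Then, for any list $\mathcal T$ of $M$ contexts,*

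$$E\max_{T\in\mathcal T}\|Q^\phi-P^\phi\|_T\le C\sqrt{\frac{\log d\,\log(2M)}m}.$$

**Proof.** Put $L=\log(2d)$. We may assume $m\ge256L\log(3M)$, since otherwise the bound is trivial. Let $\mathcal E_j\in\mathcal F_{j-1}$ be the event that each row $z$ in the range of $\phi_j$ occurs at least $n\pi_{jz}/2$ times, and let $\mathcal E=\bigcap_j\mathcal E_j$. Chernoff's bound gives $\Pr(\mathcal E^c)\le\rho de^{-m/8}$.

Fix $1\le s\le m/16$, and define $q>1$ by $1-1/q=8s/m$.

**One row.** Consider a row in the range of $\phi_j$, with count $N$, true distribution $\theta$ and fitted distribution $\hat\theta$. Let $\theta_*$ be the smallest positive entry of $\theta$. On $\mathcal E_j$ we have $N\theta_*\ge m/2$. Given $\mathcal F_{j-1}$, the vector $N\hat\theta$ is multinomial.

Take $g>0$ with $\theta g=1$, and put $\eta=\theta[(\sqrt g-1)^2]$. On the support of $\theta$ we have $g\le1/\theta_*$, so

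$$\operatorname{Var}_\theta g=\theta[(\sqrt g-1)^2(\sqrt g+1)^2]\le4\eta/\theta_* .$$

Also $s(g-1)/N\le1$ there, and $e^u\le1+u+u^2$ for $u\le1$. Hence, on $\mathcal E_j$,

$$E[(\hat\theta g)^s\mid\mathcal F_{j-1}]\le E[e^{s(\hat\theta g-1)}\mid\mathcal F_{j-1}]\le e^{s^2\operatorname{Var}_\theta(g)/N}\le e^{8s^2\eta/m}.$$

The function $K(u)=\log\theta(g^u)$ is convex, with $K(1)=0$ and $K(1/2)=\log(1-\eta/2)\le-\eta/2$. Thus $K(q)\ge(q-1)\eta$, and so $sK(q)/q\ge8s^2\eta/m$. By homogeneity, every $g>0$ satisfies

$$E[(\hat\theta g)^s\mid\mathcal F_{j-1}]\le\{\theta(g^q)\}^{s/q}\qquad\text{on }\mathcal E_j. \tag{4}$$

**The whole network.** Let $f$ be a function of $X$ with $1/(2d)\le f\le1$. Set $F_d=f$, and define backwards

$$F_{j-1}(w)=\big\{\theta_j(\phi_j(w))\,[F_j(w,\cdot)^q]\big\}^{1/q}.$$

Put $H_j=\sum_{x_{\le j}}Q^\phi(x_{\le j})F_j(x_{\le j})$. Then $H_d=Q^\phi f$ and $H_0=\{P^\phi(f^q)\}^{1/q}\le(P^\phi f)^{1/q}$. Moreover,

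$$\frac{H_j}{H_{j-1}}=\sum_w\frac{Q^\phi(w)F_{j-1}(w)}{H_{j-1}}\cdot\frac{\hat\theta_j(\phi_j(w))\,[F_j(w,\cdot)]}{F_{j-1}(w)},$$

where $w$ runs over the histories $x_{<j}$. The first factors form an $\mathcal F_{j-1}$-measurable probability vector. Convexity of $u^s$ and (4) therefore give $E[H_j^s\mid\mathcal F_{j-1}]\le H_{j-1}^s$ on $\mathcal E_j$. Iterating,

$$E\big[(Q^\phi f/P^\phi f)^s\,\mathbb 1_{\mathcal E}\big]\le(P^\phi f)^{-s(1-1/q)}\le e^{8s^2L/m}. \tag{5}$$

**Contexts.** Regard $T$ as taking values in $\{1,\dots,d\}$, and put $f_t=(\mathbb 1\{T=t\}+1/d)/2$. These functions sum to one, and

$$1+\tfrac12\|Q^\phi-P^\phi\|_T=\sum_tP^\phi f_t\,\max\{1,\,Q^\phi f_t/P^\phi f_t\}.$$

Let $D=\mathbb 1_{\mathcal E}\max_{T\in\mathcal T}\|Q^\phi-P^\phi\|_T$. Convexity, (5) and summation over $\mathcal T$ give $E(1+D/2)^s\le3Me^{8s^2L/m}$. Since $e^{u/3}\le1+u/2$ on $[0,1]$, Jensen's inequality yields

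$$s\,ED/3\le\log(3M)+8s^2L/m.$$

The choice $s=\sqrt{m\log(3M)/L}$ lies in $[1,m/16]$ and gives $ED\le27\sqrt{L\log(3M)/m}$. The event $\mathcal E^c$ is absorbed by (3). ■

The next lemma is a truncated form of the familiar subadditivity of divergences along a network (compare Daskalakis and Pan (2017)).

**Lemma 6** *Let $P$ and $P'$ have conditional distributions $\theta_j(x_{<j})$ and $\theta'_j(x_{<j})$, all of whose entries are zero or at least $\gamma$. Put $\Lambda(x)=\sum_j\|\theta_j(x_{<j})-\theta_j'(x_{<j})\|^2$ and $\lambda=E_P\min(\Lambda,1)$. Then the total variation distance between $P$ and $P'$ is at most $C\sqrt\lambda$.*

**Proof.** Let $\Lambda_j$ be the $j$th partial sum of $\Lambda$, which depends only on $x_{<j}$. Let $P''$ use $\theta_j'$ when $\Lambda_j<\gamma^2$, and $\theta_j$ otherwise.

When $\Lambda_j<\gamma^2$, the two conditional distributions have the same support. Their Kullback–Leibler divergence is then at most their $\chi^2$ divergence, and so at most $\|\theta_j-\theta_j'\|^2/\gamma$. The chain rule gives $KL(P,P'')\le\lambda/\gamma$. Since $P''=P'$ on $\{\Lambda<\gamma^2\}$,

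$$\sum_x(P(x)-P'(x))_+\le P(\Lambda\ge\gamma^2)+\sum_x(P(x)-P''(x))_+\le\frac\lambda{\gamma^2}+\sqrt{\frac\lambda{2\gamma}},$$

by the inequalities of Markov and Pinsker. Finally, $\lambda\le\sqrt\lambda$. ■

### A.2 Proof of Theorem 1

Suppose that $G_1$ is true, and write $\|\cdot\|_{\mathcal T}=\max_{T\in\mathcal T}\|\cdot\|_T$. Apply Lemma 5 to $G_1$ and the first half of the data, with $m=\gamma\lfloor n/2\rfloor$. Let $\phi_j$ send a history to its own row if that row has positive probability, and to any fixed row of positive probability otherwise.

Then $P^\phi=P$. Also $Q^\phi=Q_1$ whenever all rows of positive probability are observed, because $Q_1$ then never reaches any other row. The contrary event has probability at most $\rho de^{-m}$. By (3),

$$E\|Q_1-P\|_{\mathcal T}\le C\sqrt{\log d\,\log(2M)/n}.$$

Let $A$ be the chosen event, and $\hat P(A)$ its held-out frequency. If $Q_2$ is selected, then $|Q_2(A)-\hat P(A)|\le|Q_1(A)-\hat P(A)|$, and so

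$$\|Q_1-Q_2\|_{\mathcal T}=|Q_1(A)-Q_2(A)|\le2|Q_1(A)-\hat P(A)|.$$

Whichever fit is selected, its error is therefore at most $3\|Q_1-P\|_{\mathcal T}+2|\hat P(A)-P(A)|$. The last term has expectation at most $C/\sqrt n$. ■

### A.3 Proof of Theorems 2(b) and 3(b)

Both statements follow by substitution from the bound

$$\mathcal R(\hat Q_\tau,\mathcal T_{\rm all})\le C\left\{\frac{\tau^{-1}\log d+\sqrt{d\tau}}n\right\}^{1/2},\qquad0<\tau\le1, \tag{6}$$

which we now prove. Suppose that $G_1$ is true. Rows now refer to the merged graph. Each $\theta_j(z)$ is a conditional distribution of the true network, so its entries are zero or at least $\gamma$.

**The substitute rows.** Put $c_0=\gamma/(8\rho)$. By Bernstein's inequality, outside an event of probability at most $Cde^{-cn\tau}$, every row has a relative frequency in $y_0$ within $\pi_{jz}/2+c_0\tau$ of $\pi_{jz}$. The exceptional event is absorbed by (3). From now on we condition on a sample $y_0$ outside it.

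Sparse rows then have $\pi_{jz}\le3\tau$, and other rows have $\pi_{jz}\ge\tau/2$.

Suppose the $G_k$-parent values of a sparse row $z$ have positive probability. By (A2), some row agreeing with them has probability at least $8c_0$, and hence frequency at least $3c_0$. The substitute $\phi_{jk}(z)$ therefore agrees with $z$ on the $G_k$-parents and has frequency at least $3c_0$. In the remaining case the substitute is the most frequent row, whose frequency is at least $1/\rho\ge3c_0$. In both cases the substitute has probability at least $c_0$.

Let $P^{(k)}$ be the network with tables $\theta_j(\phi_{jk}(z))$, and let $Q^{(k)}$ be its fit from $y_A$. Since $G_1$ is true, $\theta_j(\phi_{j1}(z))=\theta_j(z)$ whenever $\pi_{jz}>0$. Hence $P^{(1)}=P$.

Lemma 5 applies to both $k$ with $m=\gamma c_0\tau n'$, because the merged graph is correct. Define

$$\Delta_{jz}=\theta_j(\phi_{j1}(z))-\theta_j(\phi_{j2}(z)),\qquad\Lambda(x)=\sum_j\|\Delta_{j,z_j(x)}\|^2,\qquad\lambda=E_P\min(\Lambda,1).$$

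For any context $T$, the triangle inequality and Lemma 6 give

$$\|\hat Q_\tau-P\|_T\le\sum_{k=1}^2\|Q^{(k)}-P^{(k)}\|_T+C\sqrt\lambda\,\mathbb 1\{\hat k=2\}. \tag{7}$$

The sum has expectation at most $C\sqrt{\log d/(n\tau)}$. It remains to bound the last term, for which we may assume $\lambda>0$.

**The criterion at one node.** Only sparse rows contribute to $CSC_1-CSC_2$. Fix such a row $z$ of node $j$, and suppress these indices. Write $\bar\theta^A=(\hat\theta_1^A+\hat\theta_2^A)/2$, and similarly for $B$. An observation of $y_S$ in this row contributes $1/n'$ times

$$\langle e_{x_j}-\bar\theta^B,\ \hat\theta_1^A-\hat\theta_2^A\rangle+\langle e_{x_j}-\bar\theta^A,\ \hat\theta_1^B-\hat\theta_2^B\rangle .$$

Let $\hat\pi=\hat\pi_{jz}$ be the relative frequency of the row in $y_S$. The total contribution of the first inner product is

$$\big\langle\tfrac12\hat\pi\Delta+\varepsilon-\hat\pi\zeta,\ \Delta+\xi\big\rangle, \tag{8}$$

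where

$$\varepsilon=\frac1{n'}\sum_{x\in y_S:\,z_j(x)=z}\{e_{x_j}-\theta_j(z)\},\qquad\xi=\hat\theta_1^A-\hat\theta_2^A-\Delta,$$

$$\zeta=\bar\theta^B-\tfrac12\{\theta_j(\phi_{j1}(z))+\theta_j(\phi_{j2}(z))\}.$$

Let $\mathcal G_j\in\mathcal F_{j-1}$ be the event that each substitute row of node $j$ occurs at least $c_0n'/2$ times in both $y_A$ and $y_B$. The event $\mathcal G=\bigcap_j\mathcal G_j$ fails with probability at most $Cde^{-cn}$, which is absorbed by (3).

Condition on $\mathcal F_{j-1}$, and suppose $\mathcal G_j$ holds. Then $\hat\pi$ is fixed. The vectors $\varepsilon,\xi,\zeta$ are centred, and they are independent because they come from different samples. Their expected squared norms are at most $\hat\pi/n'$, $C/n$ and $C/n$ respectively. Thus (8) has mean $\hat\pi\|\Delta\|^2/2$ and variance at most $C\hat\pi(\|\Delta\|^2+1/n)/n$. The same holds for the second inner product.

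Summing over the at most $\rho$ sparse rows of each node, we obtain

$$CSC_1-CSC_2=\hat\Lambda_d+\sum_j\nu_j,\qquad\hat\Lambda_j=\sum_{i\le j}\sum_z\hat\pi_{iz}\|\Delta_{iz}\|^2.$$

Here $\hat\Lambda_j$ is $\mathcal F_{j-1}$-measurable and $\nu_j$ is $\mathcal F_j$-measurable. On $\mathcal G_j$,

$$E[\nu_j\mid\mathcal F_{j-1}]=0,\qquad E[\nu_j^2\mid\mathcal F_{j-1}]\le\frac Cn(\hat\Lambda_j-\hat\Lambda_{j-1})+\frac C{n^2}\sum_{z\text{ sparse}}\hat\pi_{jz}. \tag{9}$$

**The probability of a wrong choice.** The quantity $\hat\Lambda_d$ is the average of $\Lambda$ over $y_S$. Chebyshev's inequality, applied to the average of $\min(\Lambda,1)$, gives

$$\Pr(\hat\Lambda_d<\lambda/2)\le4/(n'\lambda).$$

For $h=\lambda,2\lambda,4\lambda,\dots$, consider the sum of martingale differences

$$\Gamma_h=\sum_j\nu_j\,\mathbb 1_{\mathcal G_j}\,\mathbb 1\{\hat\Lambda_j<h\}.$$

Sparse rows have $E\hat\pi_{jz}\le3\tau$, so (9) gives $E\Gamma_h^2\le C(h/n+d\tau/n^2)$. If $\mathcal G$ holds, $\hat k=2$ and $h/2\le\hat\Lambda_d<h$, then $\Gamma_h\le-h/2$. Applying Chebyshev's inequality and summing the geometric series in $h$,

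$$\Pr(\hat k=2,\ \mathcal G)\le C\left\{\frac1{n\lambda}+\frac{d\tau}{(n\lambda)^2}\right\}.$$

Put $w=(1+\sqrt{d\tau})/n$. If $\lambda\ge w$, this probability is at most $Cw/\lambda$. If $\lambda<w$, we bound it by one. In either case $\sqrt\lambda\,\Pr(\hat k=2,\mathcal G)\le C\sqrt w$. Together with (7), this proves (6). ■

### A.4 Two lemmas for the lower bounds

**Lemma 7** *Let $b$ be odd and $0\le\delta\le1/(2\sqrt b)$. The majority of $b$ independent signs, each with mean $\delta$, has mean $\beta\ge\delta\sqrt b/2$.*

**Proof.** The mean of the majority is zero when the common mean $t$ is zero. For $0\le t\le\delta$, its derivative in $t$ is

$$b\binom{b-1}{(b-1)/2}2^{-(b-1)}(1-t^2)^{(b-1)/2}\ge\frac b{\sqrt{2b}}\cdot\frac78\ge\frac{\sqrt b}2.\qquad■$$

**Lemma 8** *For $a\in[-1,1]^n$, draw one fair sign $\sigma$, and then $n$ independent signs with means $\delta\sigma a_i$. Let $\mu_a$ be the law of these $n$ signs. If $n\delta^2\le1/2$, and $a,a'$ differ in at most $s$ coordinates, then $KL(\mu_a,\mu_{a'})\le16ns\delta^4$.*

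**Proof.** The density of $\mu_a$ relative to the uniform distribution is

$$\tfrac12\prod_i(1+\delta a_iw_i)+\tfrac12\prod_i(1-\delta a_iw_i)=\sum_{|I|\text{ even}}\delta^{|I|}\prod_{i\in I}a_iw_i.$$

By the inequality of arithmetic and geometric means, it is at least $(1-\delta^2)^{n/2}\ge1/2$.

The coefficients for $a$ and $a'$ differ by at most $2\delta^{|I|}$. They differ only if $I$ contains one of the $s$ coordinates and at least one other coordinate. By Parseval's identity, the squared $L^2$ distance between the densities is at most

$$4s\delta^2\{(1+\delta^2)^{n-1}-1\}\le8ns\delta^4.$$

Hence $KL\le\chi^2\le16ns\delta^4$. ■

### A.5 Proof of Theorem 2(a)

Use the comparison of Section 4.2, with

$$\delta^2=\min\left\{\frac1{4b},\frac1{16nR}\right\}.$$

Draw $k$ and $\sigma$ uniformly and independently. It suffices to bound the risk averaged over this draw. Let $\beta$ be as in Lemma 7.

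**One block of signs does not reveal the graph.** Fix $v$, and write $\sigma_v=(\sigma_{v1},\dots,\sigma_{vb})$. We compare the joint laws of the data and $\sigma_v$ under $k=1$ and $k=2$.

The non-leaf variables and $\sigma_v$ have the same law in both cases, so we condition on them. The columns of observations on different leaves are then independent. Let $s_u$ be the number of observations with $V=u$. The rival parents of block $u$ differ in exactly $s_u$ observations.

For $u\ne v$, each leaf in block $u$ contributes at most $16ns_u\delta^4$ to the divergence, by Lemma 8. In block $v$ the signs are known. Each of its $bs_v$ affected entries has means differing by at most $2\delta$, and contributes at most $4\delta^2/(1-\delta^2)\le6\delta^2$.

Since $\sum_us_u=n$, $Es_v=n/R$ and $b\le R^2$, the total divergence is at most

$$16bn^2\delta^4+\frac{6bn\delta^2}R\le\frac1{16}+\frac6{16}.$$

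By Pinsker's inequality, the total variation distance is below $1/2$. Any guess of $k$ based on the data, $\sigma_v$ and independent randomisation is therefore wrong with probability at least $1/4$.

**A forecast supplies such a guess.** Consider the events

$$A_v^\pm=\{V=v,\ U=1,\ Y=\pm1\}.$$

They depend on $\sigma$ only through $\sigma_v$. When $V=v$ and $U=1$ we have $U_v=-1$, and so

$$P_{k,\sigma}(A_v^+)-P_{k,\sigma}(A_v^-)=\begin{cases}\ \ \,\beta/(3R),&k=1,\\-\beta/(3R),&k=2.\end{cases}$$

Guess $k=1$ if $\hat Q(A_v^+)\ge\hat Q(A_v^-)$, and $k=2$ otherwise. The forecast does not depend on the context, so this guess uses only the data and $\sigma_v$. It is wrong with probability at least $1/4$. When it is wrong, the absolute errors of $\hat Q$ on $A_v^+$ and $A_v^-$ sum to at least $\beta/(3R)$.

The $2R$ events $A_v^\pm$ correspond to distinct values of $T_\sigma$. Hence

$$E\|\hat Q-P_{k,\sigma}\|_{T_\sigma}\ge\frac12\cdot R\cdot\frac14\cdot\frac\beta{3R}=\frac\beta{24}.$$

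Lemma 7 gives $\beta\ge c\min\{1,\sqrt{R/n}\}$, and $R\ge cd^{1/3}$. This proves the theorem.

For the claim in Note 1, let the client observe $(V,U)$ and predict the value of $Y$ which is more probable under $\hat Q$, choosing $+1$ in a tie. Each wrong guess above lowers his probability of success by $\beta/(3R)$. His expected loss is therefore at least $\beta/12$. ■

### A.6 Proof of Theorem 3(a)

Use the comparison of Section 4.1. Put $a=\min(\log M,\sqrt b)$ and $\delta^2=\min(1,a/n)/(4b)$.

Let $P_0$ make all variables independent fair signs. Let $\ell_\sigma$ be the likelihood ratio of the sample under $P_{k,\sigma}$ against $P_0$. For either $k$,

$$E_0[\ell_\sigma\ell_{\sigma'}]=\prod_l(1+\delta^2\sigma_l\sigma'_l)^n\le\exp(n\delta^2\langle\sigma,\sigma'\rangle).$$

Draw $M$ sign vectors independently and uniformly. Let $\bar P_k$ be the law of the sample when $\sigma$ is chosen uniformly from them. The divergence $\chi^2(\bar P_k,P_0^n)$ is the same for both $k$. Separating diagonal from off-diagonal pairs, its expectation over the list is at most

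$$\frac{e^{nb\delta^2}}M+e^{bn^2\delta^4/2}-1\le M^{-3/4}+e^{1/32}-1\le\frac14 .$$

Fix a list for which the divergence is at most $1/4$, and let $\mathcal T$ consist of the corresponding contexts $T_\sigma$. Each $\bar P_k$ is within $1/4$ of $P_0^n$ in total variation, so $\bar P_1$ and $\bar P_2$ are within $1/2$ of each other. With $k$ and $\sigma$ uniform, any selection therefore chooses the wrong graph with probability at least $1/4$.

Let $Q$ factorise over the wrong graph, and put $e=\|Q-P_{k,\sigma}\|_{T_\sigma}$. Under $Q$, the variables $V_k$ and $Y$ are independent. Under the truth, $EV_k=0$ and $E[V_kY]=\beta$. Hence

$$\beta-2e\le E_Q[V_kY]\le|E_QV_k|\le2e, \tag{10}$$

so $e\ge\beta/4$. The risk is at least $\beta/16$, and Lemma 7 completes the proof. ■

### A.7 Proof of Theorem 4

Use the comparison of Section 4.3, with $\delta^2=\min\{1/(4b),1/(25n)\}$. Condition on the observed values of $V$, and suppose that the counts $N_+,N_-$ of its two values are both at least $n/4$. For large $n$ this has probability at least $1/2$.

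Each criterion selects $G_1$ only if $\prod_lB_l\ge1$, where $B_l$ depends on leaf $l$ alone. With $P_0$ as above, we claim that $E_0\sqrt{B_l}\le0.9$ for $n\ge n_0$.

**The Bayes factor.** Put $\omega_N(i)=\binom Ni2^{-N}$ and $\psi_N(i)=1/\{(N+1)\omega_N(i)\}$. Let $i_\pm$ count the observations with $W_l=1$ and $V=\pm1$. Then

$$B_l=\frac{\psi_{N_+}(i_+)\,\psi_{N_-}(i_-)}{\psi_n(i_++i_-)}.$$

Since $\omega_n\le n^{-1/2}$, the denominator is at least $1/(2\sqrt n)$. The Cauchy–Schwarz inequality with weights $1+(i-N/2)^2/N$ gives $\sum_i\sqrt{\omega_N(i)}=O(N^{1/4})$. Thus $E_0\sqrt{\psi_N}=O(N^{-1/4})$, and so $E_0\sqrt{B_l}=O(n^{-1/4})$.

**AIC and BIC.** For AIC, $B_l=e^{J_l-1}$, where $J_l$ is the maximised log likelihood ratio for the edge into leaf $l$. Under $P_0$, Wilks' theorem shows that $2J_l$ tends in law to $\chi^2_1$ along any sequence with $n\to\infty$ and $N_\pm\ge n/4$.

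Also, $J_l$ is at most the sum of the two rowwise maximised log likelihood ratios against a fair coin. These are independent, and by Chernoff's bound each exceeds $t$ with probability at most $2e^{-t}$. So $e^{J_l/2}$ is uniformly integrable, and $E_0\sqrt{B_l}\to\sqrt{2/e}<0.9$. For $n\ge8$ the BIC factor is smaller than the AIC factor. This proves the claim.

**Passing to the truth.** Independence and Markov's inequality give

$$P_0\Big(\prod_lB_l\ge1\Big)\le0.9^b\le e^{-b/10}.$$

The conditional divergence of the true sample law from that under $P_0$ is at most $nb\delta^2$. The data processing inequality, applied to this event, gives

$$P\Big(\prod_lB_l\ge1\Big)\le\frac{nb\delta^2+\log2}{b/10}\le\frac25+\frac7b\le\frac12,$$

since $b\ge125$. The empty graph is therefore chosen with unconditional probability at least $1/4$. By the argument of (10), the risk is at least $\beta/16$. Lemma 7 gives $\beta\ge c\min\{1,\sqrt{d/n}\}$. ■
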